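# Sobol-MDA for deep random forests: from a logarithmic number of leaves to fully grown trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobol-MDA estimates the total Sobol index of a covariate by projecting the trees of a random forest along that covariate. Bénard, Da Veiga and Scornet proved it consistent for trees with fewer than $\log_2 a_n$ leaves, where $a_n$ is the subsample size. Later results for larger projected trees require honesty or large projected cells. We first extend their theorem to $o(a_n/\log^2a_n)$ leaves, with no density or continuity assumption. Beyond $a_n^{1/(p-1)}$ leaves in dimension $p$, this requires many trees and a vanishing subsampling rate, and the exponent is sharp for the class of trees considered. Our main result then removes the bound on the number of leaves. Under density conditions, the projected forest of subsampled, fully grown CART trees is consistent, although the same responses choose the splits and compute the predictions. Differences of Sobol-MDA values therefore converge to differences of total Sobol indices, and appending one noise covariate recovers the indices themselves.

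**Keywords:** Consistency; Fully grown trees; Projected forests; Random forests; Sobol indices; Variable importance

## 1 Introduction

Random forests (Breiman, 2001) are usually interpreted by ranking their covariates. Bénard et al. (2022a) showed that permutation measures miss the total Sobol index when covariates are dependent. They proposed the Sobol-MDA, which removes a covariate by projecting the tree partitions, and their Theorem 2 establishes its consistency. That theorem assumes that the number of leaves $t_n$ and the subsample size $a_n$ satisfy
$$2^{t_n}(\log a_n)^9/a_n\to0. \tag{1.1}$$
A tree thus has fewer than $\log_2a_n$ leaves, whereas trees used in practice have of order $a_n$ leaves.

This article covers the range between these two sizes. Section 2 reviews earlier work. Section 3 defines the estimate, extends the consistency theorem to a nearly linear number of leaves, and then treats fully grown trees. Proofs are in the Supplementary Material.

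## 2 Context and Objectives

### 2.1 Projected Forests

Projection overlays the cuts of many nodes. The resulting cells can far outnumber the leaves and are often empty, in which case the algorithm returns to an earlier level of the tree. Condition (1.1) makes these effects negligible.

Bénard et al. (2022b) extend the projection to groups of covariates to estimate Shapley effects. Two further works allow larger trees. Amoukou and Brunel (2022) estimate conditional distribution functions, and require each projected cell to hold at least of order $\sqrt n\log^\beta n$ observations. Bénard et al. (2024) study infinite projected distributional forests under Lipschitz assumptions, with subsamples of size $n^\beta$, $\beta<1$. Their trees are honest in the sense of Wager and Athey (2018): the responses that are averaged play no part in the splits. Our objective is to dispense with honesty, smoothness and any lower bound on the size of projected cells.

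### 2.2 Fully Grown Trees

Without honesty, the small leaves of a deep tree depend on the noise they contain. Scornet et al. (2015, Theorem 2) prove consistency of subsampled, fully grown forests for additive models, under an additional hypothesis on this dependence. With one covariate and bootstrap samples, Chetverikov et al. (2026) show that deep forests are inconsistent and can be asymptotically biased. We show that projection removes the bias caused by this dependence.

## 3 Sobol-MDA Consistency

### 3.1 Definitions

**Assumption 1.** The data are $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$, with $p\ge2$. No component of $X$ has an atom, $\mathbb E[Y^4]<\infty$ and $\mathbb V[Y]>0$.

Fix $j$ and write $X=(Z,U)$, where $U=X^{(j)}$, $Z=X^{(-j)}\in[0,1]^d$ and $d=p-1$. Let $\mu$ be the law of $Z$, and set
$$m(X)=\mathbb E[Y|X],\qquad g(Z)=\mathbb E[Y|Z],\qquad \sigma^2=\mathbb E[(Y-m(X))^2].$$
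The total Sobol index is $ST^{(j)}=\{\mathbb E[(Y-g(Z))^2]-\sigma^2\}/\mathbb V[Y]$.

The forest has $M$ independently randomized trees, and $M$ may depend on $n$. We keep the two constraints on splits of Bénard et al. (2022a, Assumption 5), which go back to Meinshausen (2006).

**Assumption 2.** There are constants $\kappa,\delta>0$ and $\gamma\in(0,1/3]$ such that the following holds.

- Each tree uses $a_n$ observations drawn without replacement, and does not depend on their order. Moreover, $a_n\to\infty$ and $a_n/n<1-\kappa$.
- Nodes receive i.i.d. sets of candidate directions, independent of the data. Each singleton has probability at least $\delta/p$.
- A split is determined by the subsample and by the randomization of the node and its ancestors. It uses a candidate direction and leaves at least a fraction $\gamma$ of the node's observations in each child. The cut lies halfway between two consecutive observations of the node.

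The *fiber* of $z\in[0,1]^d$ is the set of nodes whose projection along direction $j$ contains $z$. Consider the cuts in directions other than $j$ made at nodes of the fiber of depth less than $k$. The *cell* $Q_k(z)$ is the box of points on the same side of all these cuts as $z$. Cells form nested partitions, and $\mathcal Q(z)=(Q_k(z))_{k\ge0}$ is the *chain* of $z$.

The projected tree predicts the mean in-bag response in the smallest cell of the chain that holds an in-bag observation. This is the Projected-CART algorithm of Bénard et al. (2022a), including its rule for empty cells.

Let $\Lambda_i$ be the set of trees not using observation $i$, and $O=\{i:\Lambda_i\neq\emptyset\}$. For $i\in O$, let $\hat m_i$ and $\hat g_i$ be the averages over $\Lambda_i$ of the original and projected predictions at $X_i$.

**Definition 1 (Sobol-MDA).** With $\hat\sigma_Y^2$ the sample variance of $Y$, set
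$$\mathrm{Err}_0=\frac1{|O|}\sum_{i\in O}(Y_i-\hat m_i)^2,\qquad \mathrm{Err}_j=\frac1{|O|}\sum_{i\in O}(Y_i-\hat g_i)^2,\qquad \widehat S^{(j)}=\frac{\mathrm{Err}_j-\mathrm{Err}_0}{\hat\sigma_Y^2}.$$

**Remark 1 (Normalization).** The original formula divides by $n$ instead of $|O|$. The two are asymptotically equivalent when $(a_n/n)^M\to0$. Otherwise $|O|$ is needed, as in the Ishwaran–Kogalur MDA, on whose analysis the original proof relies.

### 3.2 Trees with a Nearly Linear Number of Leaves

**Assumption 3.** Each tree has at most $t_n$ leaves, all of depth at least $k_n$, where $k_n\to\infty$ and $t_n\log^2(a_n)/a_n\to0$.

The depth condition holds for trees grown level by level up to $t_n\to\infty$ leaves, since a node of depth $k$ holds at least $\gamma^ka_n$ observations.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold, and that*
$$\min\Big(1,\frac{t_n^{p-1}}{a_n}\Big)\Big(\frac1M+\frac{a_n}n\Big)\longrightarrow0. \tag{3.1}$$
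*Then $\widehat S^{(j)}\to ST^{(j)}$ in probability, for every $j$.*

Condition (1.1) implies $t_n^{p-1}/a_n\to0$, so Theorem 1 contains Theorem 2 of Bénard et al. (2022a). It also allows singular covariate laws, discontinuous regression functions, heteroscedastic noise and any splitting criterion. In this generality, the exponent $p-1$ in (3.1) cannot be lowered, and neither term of the second factor can be dropped.

**Proposition 1.** *Let $p\ge3$ and $1/(p-1)<\beta<1$. There are a distribution and a splitting rule satisfying Assumptions 1–3, with $t_n\le a_n^\beta$, for which $\widehat S^{(j)}$ is consistent if and only if $M\to\infty$ and $a_n/n\to0$.*

### 3.3 Fully Grown Trees

**Assumption 4.** The vector $X$ has a density on $[0,1]^p$ bounded away from zero and infinity. For some probability measure $\nu$, the pair $(X,Y)$ has a density $f$ with respect to $dx\otimes\nu$, and $\mathbb E[f(X,Y)^\alpha]<\infty$ for some $\alpha>0$.

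The second condition holds if the conditional density of $Y$ given $X$ is bounded, as with Gaussian noise: take $\nu$ Cauchy and $\alpha=1$. It also holds whenever $Y$ takes finitely many values.

**Assumption 5.** A node is split if and only if it holds at least $n_0$ observations, where $2\le n_0\le\sqrt{a_n}$. The split maximizes the CART variance decrease among those allowed by Assumption 2. Ties are broken by an ordering of the pairs (direction, size of the left child), either fixed or drawn at the node independently of the data.

For $n_0=2$, every leaf holds a single observation.

**Theorem 2.** *Suppose that Assumptions 1, 2, 4 and 5 hold, that $M\to\infty$ and that $a_n/n\to0$. Then, for every $j$,*
$$\mathbb E\big[(\hat g_1-g(Z_1))^2\mathbf 1_{1\in O}\big]\longrightarrow0 \qquad\text{and}\qquad \widehat S^{(j)}+R_n\overset p\longrightarrow ST^{(j)},$$
*where $R_n=(\mathrm{Err}_0-\sigma^2)/\hat\sigma_Y^2$ does not depend on $j$. In particular, for all $j$ and $j'$,*
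$$\widehat S^{(j)}-\widehat S^{(j')}\overset p\longrightarrow ST^{(j)}-ST^{(j')}.$$

Covariates with distinct indices are thus ranked correctly with probability tending to one, whether or not the original forest is consistent. The reason is that a projected cell has only $2d$ faces, while many subtrees compete to supply them. The subtree containing a given observation rarely supplies a face near that observation.

The shift $R_n$ can be removed with a random probe, a device used for feature selection by Stoppiglia et al. (2003).

**Corollary 1.** *Append an independent uniform covariate $X^{(p+1)}$ before growing the forest. Under the conditions of Theorem 2, $\widehat S^{(j)}-\widehat S^{(p+1)}\to ST^{(j)}$ in probability for every $j\le p$.*

Indeed, Assumptions 1 and 4 are preserved, $ST^{(p+1)}=0$, and the other indices are unchanged.

**Remark 2 (Scope).** We do not show that $R_n\to0$ for fully grown trees. Like the original theorem, our results use subsampling and the constraints $\gamma,\delta>0$. The splitting rule in Proposition 1 is not the CART rule.

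# Supplementary Material

## A Reduction to a Single Tree

Write $a=a_n$ and $t=t_n$, and take $n$ large. The positive constants $C,c$ may change from line to line and do not depend on $n$. A *dyadic* number is an integer power of two. For a single tree, index the in-bag observations by $1,\dots,a$. For a set $R$, let $N(R)$ be its in-bag count, $P(R)$ its probability and $|R|$ its volume. The width of a node $v$ in direction $r$ is $w_r(v)$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$,
$$\mathbb P\big(\exists R:\ P(R)\ge\epsilon,\ N(R)/a\le P(R)/2\big)\le4S(2a)e^{-a\epsilon/16}, \tag{A.1}$$
and the same holds with $P(R)$ and $N(R)/a$ exchanged. Hence there is an event $\mathcal E$ of probability at least $1-a^{-2}$ on which every box satisfies
$$N(R)\le2aP(R)+C\log a,\qquad\text{and}\qquad N(R)\ge aP(R)/2\ \text{ if }\ aP(R)\ge C\log a.$$
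We also use the classical bound, with the supremum over boxes,
$$\mathbb E\sup_R|N(R)/a-P(R)|\le Ca^{-1/2}. \tag{A.2}$$

For $u\in\mathbb R^a$, let $\Pi u(z)$ be the mean of the $u_i$ in the smallest nonempty cell of $\mathcal Q(z)$. A function $\psi$ is identified with the vector $(\psi(X_i,Y_i))_i$, so the projected tree is $\Pi Y$. Call $\psi$ *centered* if $|\psi|\le1$ and $\mathbb E[\psi(X,Y)|Z]=0$. Define
$$\rho(z)=\max\Big\{\frac{a\mu(Q)}{N(Q)}:Q\in\mathcal Q(z),\ N(Q)\ge1\Big\},\qquad\Gamma=\int\rho\,d\mu.$$
Then $1\le\rho\le a$, and $\rho\le C\log a$ on $\mathcal E$.

A tree with $t$ leaves divides each axis into at most $t$ intervals, so it has at most $t^d$ cells at each level. Lemmas 1–5 also apply with $Z=X$. In that case $\Pi Y$ is the original tree and there are at most $t$ cells at each level.

**Lemma 1.** *Suppose that all leaves have depth at least $k$, and let $A_k(x)$ be the node of depth $k$ containing $x$. Then $\mathbb E[w_r(A_k(X_1))]\le(1-\gamma\delta/p)^k$. For $X$ independent of the tree, the same bound holds after adding $C2^ka^{-1/2}$.*

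**Lemma 2.** *For $q\ge2$ and $u\in\mathbb R^a$, we have $\int|\Pi u|^{q/2}d\mu\le2\big(\Gamma a^{-1}\sum_i|u_i|^q\big)^{1/2}$.*

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold, that all leaves have depth at least $k_n\to\infty$, and that $\mathbb E\Gamma=O(1)$. Suppose also that either*

*(i) $\mathbb E\int|\Pi\psi|d\mu\to0$ for every centered $\psi$, or*

*(ii) $\int|\mathbb E\Pi\psi|d\mu\to0$ for every centered $\psi$, and $1/M+a/n\to0$.*

*Then $\mathbb E[(\hat g_1-g(Z_1))^2\mathbf 1_{1\in O}]\to0$, and $\mathrm{Err}_j\to\mathbb E[(Y-g(Z))^2]$ in probability.*

*Proof of Lemma 1.* We adapt the argument for median trees in Devroye et al. (1996, Chapter 20). If $v$ is cut in direction $r$ into $v'$ and $v''$, then
$$N(v')w_r(v')+N(v'')w_r(v'')\le(1-\gamma)N(v)w_r(v).$$
For a cut in another direction, the left side equals $N(v)w_r(v)$. Given the data and the earlier levels, direction $r$ has probability at least $\delta/p$. Summing over each level and using exchangeability gives the first bound. The second follows from (A.2). ∎

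*Proof of Lemma 2.* Let $d\tilde\mu=d\mu/\rho$. Every nonempty cell satisfies $\tilde\mu(Q)\le N(Q)/a$. Let $u_i^*$ be the largest in-bag mean of $|u|$ over the cells of $\mathcal Q(Z_i)$.

The set $\{|\Pi u|>s\}$ is covered by the maximal nonempty cells in which the mean of $|u|$ exceeds $s$. These are disjoint, so $\tilde\mu(|\Pi u|>s)\le a^{-1}\#\{i:u_i^*>s\}$. Doob's inequality under the empirical measure gives
$$\int|\Pi u|^qd\tilde\mu\le\Big(\frac q{q-1}\Big)^q\frac1a\sum_i|u_i|^q\le\frac4a\sum_i|u_i|^q.$$
The Cauchy–Schwarz inequality concludes. ∎

*Proof of Lemma 3.* We use the approximation scheme of Stone (1977). Let $h$ be Lipschitz and fix $k$. The cell $Q_k(Z)$ lies in the projection of $A_k(X)$. If it is nonempty, then $|\Pi h(Z)-h(Z)|\le\mathrm{Lip}(h)\sum_rw_r(A_k(X))$. By (A.2), it is empty with probability at most $C2^{kd}a^{-1/2}$. Letting $n$ and then $k$ grow, Lemma 1 gives $\mathbb E\int(\Pi h-h)^2d\mu\to0$.

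Fix $\epsilon>0$. Truncate $Y$, and approximate the conditional mean given $Z$ of the truncated variable in $L^4(\mu)$. This yields $Y=h(Z)+K\psi+e$, with $h$ Lipschitz, $K$ constant, $\psi$ centered and $\|e\|_4\le\epsilon$. Then $\|g-h\|_2\le\epsilon$, and Lemma 2 with $q=4$ gives $\mathbb E\int(\Pi e)^2d\mu\le C\epsilon^2$. Therefore
$$\limsup_n\mathbb E\int(\Pi Y-g-K\Pi\psi)^2d\mu\le C\epsilon^2.$$
Set $b_n=\int(\mathbb E\Pi Y-g)^2d\mu$ and $v_n=\int\mathbb V[\Pi Y]d\mu$. In case (i), it follows that $b_n+v_n\to0$. In case (ii), Jensen's inequality gives $b_n\to0$, and Lemma 2 gives $v_n=O(1)$.

Now return to the full sample. Given $\Lambda_1$, the trees of $\Lambda_1$ use independent uniform subsamples of the other $n-1$ observations. At a fixed point, the covariance of two such trees is the variance of a U-statistic of order $a$. It is thus at most $a/(n-1)$ times the variance of one tree (Hoeffding, 1948). Since $|\Lambda_1|$ is binomial with success probability at least $\kappa$, we have $\mathbb E[|\Lambda_1|^{-1}\mathbf 1_{1\in O}]\le2/(\kappa M)$. Hence
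$$\mathbb E[(\hat g_1-g(Z_1))^2\mathbf 1_{1\in O}]\le b_n+v_n\Big(\frac2{\kappa M}+\frac a{n-1}\Big)\to0.$$

Finally, $|O|\ge\kappa n$ and $O$ is independent of the data. In probability, the mean over $O$ of $(\hat g_i-g(Z_i))^2$ thus tends to zero, and that of $(Y_i-g(Z_i))^2$ tends to its expectation. The triangle inequality concludes. ∎

## B Proof of Theorem 1 and Proposition 1

The next two lemmas hold under Assumptions 1–3. They rest on counting partitions, as in Lugosi and Nobel (1996).

**Lemma 4.** *We have $\mathbb E\Gamma\le C(1+t\log^2(a)/a)$.*

**Lemma 5.** *If $\psi$ is centered and each level has at most $t'$ cells, then*
$$\int|\mathbb E\Pi\psi|d\mu\le C\Big(\mathbb E\Gamma\,\frac{t\log a}a\Big)^{1/2},\qquad\mathbb E\int|\Pi\psi|d\mu\le C\Big(\mathbb E\Gamma\,\frac{t\log a+t'}a\Big)^{1/2}.$$

*Proof of Theorem 1.* With $Z=X$ and $t'=t$, Lemmas 4, 5 and 3(i) give $\mathrm{Err}_0\to\sigma^2$ in probability.

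By (3.1), every subsequence has a further subsequence along which either $t^d/a\to0$ or $1/M+a/n\to0$. Take $t'=t^d$, and apply Lemma 3(i) in the first case and Lemma 3(ii) in the second. This gives $\mathrm{Err}_j\to\mathbb E[(Y-g(Z))^2]$ in probability. Since $\hat\sigma_Y^2\to\mathbb V[Y]$, the theorem follows. ∎

*Proof of Lemma 4.* For $L\ge2$, the set $V_L=\{\rho>L\}$ is the disjoint union of the maximal cells satisfying $1\le N(Q)<a\mu(Q)/L$. Thus $N(V_L)/a\le\mu(V_L)/2$. If $\epsilon<\mu(V_L)\le2\epsilon$, there are at most $s=2a\epsilon/L$ such cells.

Consider the class of unions of at most $s$ cells of some tree with at most $t$ leaves. On $2a$ fixed points, there are at most $(Ca)^t$ choices for the shape of the tree and the traces of its cuts. For each choice, the traces of the cells are pairwise nested or disjoint, so at most $4a$ distinct traces are nonempty. Hence
$$\log S(2a)\le Ct\log a+s\log(4ea/s)=Ct\log a+\frac{2a\epsilon}L\log\frac{2eL}\epsilon.$$
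Choose large constants $L_0$ and $C_1$. For $L\ge L_0$ and $\epsilon\ge\max(L^{-2},C_1t\log(a)/a)$, the bound in (A.1) is at most $4a^{-3}$. A union bound over dyadic $\epsilon\le1$ and $L\le a$ shows that, with probability at least $1-a^{-2}$,
$$\mu(V_L)\le2L^{-2}+2C_1t\log(a)/a\quad\text{for all dyadic }L\ge L_0.$$
On $\mathcal E$, we have $\Gamma\le2L_0+\sum_L2L\mu(V_L)$, summed over dyadic $L\in[L_0,C\log a]$. Since $\Gamma\le a$ always, the result follows. ∎

*Proof of Lemma 5.* For $|\phi|\le1$, write $\int\phi\,\Pi u\,d\mu=\langle\omega,u\rangle$. Lemma 2 with $q=2$ gives $\|\omega\|_2\le2(\Gamma/a)^{1/2}$.

Condition on $Z_1,\dots,Z_a$. The operator $\Pi$ is determined by the shape of the tree, its directions and its thresholds in the directions of $Z$. These thresholds are midpoints of known coordinates. So $\Pi$ belongs to a fixed family of at most $(Ca^2)^t$ operators.

The $\psi(X_i,Y_i)$ are conditionally independent, bounded and of mean zero. By Hoeffding's inequality, their largest squared inner product with $K$ fixed unit vectors has expectation at most $C\log(2K)$. Apply this to the possible values of $\omega/\|\omega\|_2$, and use the Cauchy–Schwarz inequality. The deterministic choice $\phi=\mathrm{sign}(\mathbb E\Pi\psi)$ gives the first bound. The choice $\phi=\mathrm{sign}(\Pi\psi)$ has at most $3^{t'}$ values for each operator, and gives the second. ∎

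*Proof of Proposition 1.* Sufficiency is Theorem 1. Let the components of $X$ be independent with the middle-thirds Cantor law, and let $Y$ be an independent uniform sign. Then $ST^{(j)}=0$.

*Construction.* Choose $\delta>0$ with $d\beta(1-\delta)>1$, and grow complete trees of depth $k_n=\lfloor\beta\log_2a\rfloor$. With probability $\delta$ a node is *forced*: it has one uniformly drawn candidate direction. Otherwise all directions are candidates.

An unforced node of depth less than $d$ is cut in direction $j$. Assign directions other than $j$ to the $2^d$ nodes of depth $d$, using each at least once. Unforced nodes in the subtree of such a node are cut in its assigned direction. Each split separates the observations by their next ternary digit, or at the median if that is not allowed.

A cylinder fixing at most $k_n$ digits has probability at least $a^{-\beta}$. By Chernoff's bound, all digit splits of a tree are allowed with probability tending to one. Their midpoints then fall in the gaps of the Cantor set. Since predictions are bounded, we may replace each tree by the ideal tree whose nodes are cylinders determined by the randomization alone. This changes $\mathbb E[\mathrm{Err}_j]$ by $o(1)$.

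*Shape of the cells.* Up to null sets, $Q_k(z)$ fixes $H_r(k)$ digits of $z^{(r)}$, where $H_r(k)$ is the largest number of cuts in direction $r$ along a path of length $k$ in the fiber. Condition on the event that no node of depth less than $d$ is forced, which has fixed positive probability. The law of $(H_r(k))_r$ then does not depend on $z$.

Let $G_k$ be the analogous maximum within the subtree of one node of depth $d$, and let $G_k'$ be an independent copy. The root of this subtree is cut in direction $j$ with probability $\delta/p$, and then both children are in the fiber. As in Dekking and Host (1991),
$$1\ge\mathbb EG_{k+1}-\mathbb EG_k\ge\frac\delta{2p}\mathbb E|G_k-G_k'|.$$
Since $H_r(k)$ is a maximum of $2^d$ such variables, $\mathbb E|H_r(k)-\mathbb EH_r(k)|\le C$.

The sum $\sum_r\mathbb EH_r(k)$ starts at zero and has increments at most $d$. At $k_n$ it is at least $d(1-\delta)(k_n-d)>\log_2a$. So there are deterministic $k\le k_n$ and $(h_r)$, with $\sum_rh_r=\log_2a+O(1)$, such that $H_r(k)=h_r$ for all $r$ with probability at least $c$. Removing the conditioning, $Q_k(z)$ equals a fixed cylinder $R(z)$ of probability $\asymp1/a$ with probability at least $c$.

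*Lower bound.* When this happens and $R(z)$ holds exactly one in-bag observation, that observation has weight one. Let $W,W'$ be the weights at $Z_1$ of two trees of $\Lambda_1$. Their subsamples share $a^2/(n-1)$ observations on average. Hence
$$\mathbb E\sum_iW_i^2\ge c,\qquad\mathbb E\sum_iW_iW_i'\ge c\,\frac{a^2}n\,\mu(R)(1-\mu(R))^{2a}\ge c\,\frac an.$$
The responses are independent of the weights, so
$$\mathbb E[\mathrm{Err}_j]\ge1+\mathbb E[\hat g_1^2\mathbf 1_{1\in O}]\ge1+c\max(1/M,a/n).$$
For the actual forest, $\mathrm{Err}_0\to1$ in probability by the proof of Theorem 1, and $\mathrm{Err}_j\le4$. Consistency therefore forces $\mathbb E[\mathrm{Err}_j]\to1$, and so $1/M+a/n\to0$. ∎

## C Proof of Theorem 2

Assumptions 1, 2, 4 and 5 hold throughout. The tree $T$ has depth at most $D\le C\log a$. Set $k_0=\lfloor\log a/(16p\log(1/\gamma))\rfloor$. Then $2^{k_0}\le a^{1/(16p)}$, and all leaves have depth at least $k_0$.

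A quantity is *small* if it is at most $Ca^{-c}$ in absolute value, uniformly in the shifts, grids and test functions below. Multiplication by a power of $\log a$ preserves smallness.

### C.1 An Approximate Poisson Identity

Let $\lambda=\log^2a$. Let $Q^\circ(z)$ be the largest cell of $\mathcal Q(z)$ with probability at most $\lambda/a$, or the empty set if there is none. Write $\mathcal Z=\{Z_1,\dots,Z_a\}$ and $\zeta(z)=\mathcal Z\cap Q^\circ(z)$.

The next lemma is an approximate form of the identity of Mecke (1967) for Poisson processes. We use it in the spirit of Chen (1975).

**Lemma 6.** *Let $\psi$ and $F$ be measurable and bounded by one, and let $\bar\psi(Z)=\mathbb E[\psi(X,Y)|Z]$. The difference between*
$$\mathbb E\int\sum_{i:Z_i\in Q^\circ(z)}\psi(X_i,Y_i)\,F\big(z,\mathcal Q(z),Z_i,\zeta(z)\setminus\{Z_i\}\big)\,\mu(dz)$$
*and*
$$a\,\mathbb E\int\!\!\int_{Q^\circ(z)}\bar\psi(z')\,F\big(z,\mathcal Q(z),z',\zeta(z)\big)\,\mu(dz')\mu(dz)$$
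*is small.*

*Proof of Theorem 2.* It suffices to check the conditions of Lemma 3(ii), since $\widehat S^{(j)}+R_n=(\mathrm{Err}_j-\sigma^2)/\hat\sigma_Y^2$.

*Bias.* Let $\psi$ be centered and $\phi=\mathrm{sign}(\mathbb E\Pi\psi)$. In Lemma 6, let $F(z,\mathcal Q,z',\zeta)$ be $\phi(z)$ times the weight of $z'$ in the prediction computed from the chain $\mathcal Q$ and the points $\zeta\cup\{z'\}$. As $\bar\psi=0$, the quantity $\mathbb E\int\phi\,\Pi\psi\,\mathbf 1_{\zeta(z)\ne\emptyset}\,d\mu$ is small.

If $\zeta(z)=\emptyset$, the cell used at $z$ has probability above $\lambda/a$. On $\mathcal E$ it holds at least $\lambda/2$ observations. Condition on the $Z_i$, and apply Hoeffding's inequality to each of the at most $(a+1)^{2d}$ traces of boxes. With probability tending to one, $|\Pi\psi(z)|\le C(\log a/\lambda)^{1/2}$ at all such $z$. Hence $\int|\mathbb E\Pi\psi|d\mu\to0$.

*Bound on $\mathbb E\Gamma$.* Draw $z$ from $\mu$ independently. For dyadic $s\in[4,a]$, let $Q^s$ be the smallest cell of $\mathcal Q(z)$ with $a\mu(Q^s)\ge s$. Set $\theta=a\mu(Q^s)$, $N=N(Q^s)$ and
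$$\pi_i=\mathbb P(\theta\le\lambda,\ N\le3\theta/4-i).$$
Apply Lemma 6 with $\psi=1$ and
$$F=\theta^{-1}\mathbf 1\{\theta\le\lambda,\ z'\in Q^s,\ \#(\zeta\cap Q^s)\le3\theta/4-i\}.$$
For $i\ge1$, this gives
$$\pi_i\le\mathbb E\Big[\frac N\theta\mathbf 1\{\theta\le\lambda,\ N-1\le3\theta/4-i\}\Big]+Ca^{-c}\le\frac34\pi_{i-1}+Ca^{-c}.$$
On $\mathcal E$, $\theta>\lambda$ implies $N\ge\theta/2$. Taking $i=s/4$, we obtain $\mathbb P(N<\theta/2)\le(3/4)^{s/4}+Ca^{-c}$.

Suppose that $\rho(z)>L$ for a dyadic $L\ge4$. Some cell $Q$ of the chain has $a\mu(Q)>LN(Q)\ge L$. Choose the dyadic $s\ge L$ with $s\le a\mu(Q)<2s$. Then $Q^s\subset Q$, so $N(Q^s)<2s/L\le a\mu(Q^s)/2$. Therefore
$$\mathbb P(\rho(z)>L)\le\sum_{s\ge L}(3/4)^{s/4}+Ca^{-c}\log a.$$
Since $\rho\le C\log a$ on $\mathcal E$ and $\rho\le a$ always, $\mathbb E\Gamma=O(1)$. ∎

### C.2 Moving One Observation

A *grid* is a tiling of $[0,1]^d$ by translates of a box with dyadic sides $\ell_r$, $r\ne j$. Let $J(z)$ be the box containing $z$, and $|J|$ its volume. Given a grid, the sample and the tree randomization, draw $Z_1'$ with density $q_1$, where
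$$q_i(z)=\frac{\mathbf 1_{z\in J(Z_i)}f(z,U_i,Y_i)}{\int_{J(Z_i)}f(s,U_i,Y_i)\,ds}.$$
This is the conditional law of $Z_1$ given $(J(Z_1),U_1,Y_1)$. Replace $X_1$ by $X_1'=(Z_1',U_1)$, keeping all responses and the randomization, and call the new tree $T'$. The two samples are exchangeable.

Let $\bar f(z,u,y)$ be the average of $f(\cdot,u,y)$ over $J(z)$. For $K\ge1$, we have $\mathbb P(\bar f(X,Y)<1/K)=\int\bar f\,\mathbf 1_{\bar f<1/K}\,dx\,d\nu\le1/K$. Markov's inequality for $f(X_1',Y_1)$ then gives
$$\mathbb P\big(|J|\,q_1(Z_1')>K^2\big)\le CK^{-\alpha}+K^{-1}. \tag{C.1}$$

**Lemma 7.** *Suppose that a split node holds the same indices in $T$ and $T'$. If neither of its two cuts separates $X_1$ from $X_1'$, then they have the same direction and divide the indices in the same way.*

Call the nodes of depth $k_0$ *blocks*. For a block $A$, let $B_A$ be the set of $z\in[0,1]^d$ with the following property. For some level $k\le D$, some direction $r\neq j$ and one side of $z^{(r)}$, consider the cuts on that side that enter the definition of $Q_k(z)$. One of them, made in the subtree rooted at $A$, is strictly closer to $z$ than all those made outside this subtree.

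If $z\notin B_A$, turning $A$ into a leaf does not change $\mathcal Q(z)$. For each $z$, level, direction and side, at most one block has the property. Also, $B_A$ lies in the projection of $A$. Hence
$$\sum_A|B_A|\le2dD,\qquad|B_A|\,w_j(A)\le|A|. \tag{C.2}$$
Let $B$ and $B'$ be these sets for the block of observation 1 in $T$ and in $T'$. By Lemma 1, fix $c_1\in(0,1]$ such that $\mathbb P(w_j(A_{k_0}(X_1))>a^{-c_1})$ is small.

**Lemma 8.** *For $\Delta\in[-1,1]^d$ and any grid with $|J|\ge a^{c_1/2-1}$, the probability $\mathbb P(Z_1'+\Delta\in B)=\mathbb P(Z_1+\Delta\in B')$ is small.*

**Lemma 9.** *For $\Delta\in[-1,1]^d$, the probability $\mathbb P(Z_1+\Delta\in B)=\mathbb P(Z_1'+\Delta\in B')$ is small.*

We also use the elementary bound, valid for $k\le p$ and $0<s\le1$,
$$\Big|\Big\{x\in[-1,1]^k:\prod_r|x_r|\le s\Big\}\Big|\le Cs\log^{k-1}(e/s). \tag{C.3}$$

*Proof of Lemma 6.* Let $f_Z$ be the density of $\mu$. Since $f_Z$ is bounded below on the cube, the difference of two points of $Q^\circ(z)$ lies in
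$$\mathcal H=\Big\{\Delta\in[-1,1]^d:\prod_r|\Delta_r|\le C\lambda/a\Big\}.$$
By (C.3), $a|\mathcal H|\le C\log^{d+1}a$.

Fix $\Delta\in\mathcal H$. For a point $z'$, a tree $T$ and a finite set $\mathcal S$, put $z=z'+\Delta$ and
$$G(z';T,\mathcal S)=f_Z(z)\,\mathbf 1_{z'\in Q^\circ(z)}\,F\big(z,\mathcal Q(z),z',\mathcal S\cap Q^\circ(z)\big),$$
with $G=0$ if $z$ is outside the cube. This function is bounded. By exchangeability and integration over $\Delta$, it suffices to show that
$$\mathbb E\big[\psi(X_1,Y_1)G(Z_1;T,\mathcal Z\setminus\{Z_1\})\big]-\mathbb E\int\bar\psi(z')G(z';T,\mathcal Z)f_Z(z')\,dz' \tag{C.4}$$
is small.

Take the grid of cubes with dyadic side $h\in[a^{-1/(8p)},2a^{-1/(8p)})$, so that $|J|\ge a^{-1/8}$. The first term of (C.4) equals
$$\mathbb E\big[\psi(X_1',Y_1)G(Z_1';T',\mathcal Z\setminus\{Z_1\})\big].$$

*Step 1: replace $T'$ by $T$.* There are fewer than $2^{k_0}$ cuts at depths less than $k_0$. Each is defined as the midpoint of two observations. By exchangeability and (A.2), the probability that observation 1 defines one of these cuts, or is within $h$ of one, is at most $C2^{k_0}(h+a^{-1/2})$. This is small, and the same holds for $T'$.

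Outside these events, Lemma 7 shows inductively that these cuts coincide in the two trees. The trees then differ only inside the block of observation 1. So they give the same chain to $Z_1'+\Delta$, unless this point lies in $B\cup B'$. That event has small probability by Lemmas 8 and 9.

*Step 2: replace $\mathcal Z\setminus\{Z_1\}$ by $\mathcal Z$.* This changes $G$ only if $Z_1'-Z_1\in\mathcal H$. The probability of that event is at most $\mathbb P(q_1(Z_1')>a^{1/4})+a^{1/4}|\mathcal H|$, which is small by (C.1).

*Step 3: average over the observations.* Both $T$ and $\mathcal Z$ are symmetric in the sample. Thus
$$\mathbb E\big[\psi(X_1',Y_1)G(Z_1';T,\mathcal Z)\big]=\mathbb E\int G(z';T,\mathcal Z)\,\frac1a\sum_i\psi(z',U_i,Y_i)q_i(z')\,dz'.$$
For almost every $z'$, the summands are i.i.d. with mean
$$\int\psi(z',u,y)f(z',u,y)\,du\,\nu(dy)=\bar\psi(z')f_Z(z').$$
Split each summand according to whether $q_i(z')\le a^{1/4}$, and bound the variance of the bounded part. This yields
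$$\int\mathbb E\Big|\frac1a\sum_i\psi(z',U_i,Y_i)q_i(z')-\bar\psi(z')f_Z(z')\Big|dz'\le a^{-1/4}+2\,\mathbb P\big(q_1(Z_1')>a^{1/4}\big).$$
This is small by (C.1), and so is (C.4). ∎

*Proof of Lemma 7.* The hyperplane chosen in either sample divides the indices in the same way in the other sample. Both splits are therefore available in both samples. The CART criterion depends only on how the responses are divided, and the ordering used for ties is unchanged. So the two splits are ranked identically in the two samples. Each is the best in one of them, and they must coincide. ∎

*Proof of Lemma 8.* Let $A(i)$ be the block of observation $i$. By (C.1) and exchangeability, the probability is at most $CK^{-\alpha}+K^{-1}+K^2\,\mathbb E[I]$, where
$$I=\int\frac{\#\{i:Z_i\in J(z),\ z+\Delta\in B_{A(i)}\}}{a|J|}\,dz\le1.$$
On $\mathcal E$, a block $A$ holds at most $C(a|J|w_j(A)+\log a)$ observations with $Z_i\in J(z)$. Then (C.2) and the Cauchy–Schwarz inequality give
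$$I\le C\sum_A|B_A|\Big(w_j(A)+\frac{\log a}{a|J|}\Big)\le C\Big(D\sum_A|A|\,w_j(A)\Big)^{1/2}+CDa^{-c_1/2}\log a.$$
Since the density of $X$ is bounded below, $\mathbb E\sum_A|A|w_j(A)\le C\,\mathbb E[w_j(A_{k_0}(X))]$. This is small by Lemma 1, so $\mathbb E[I]$ is small. Take $K$ to be a sufficiently low power of $a$. ∎

*Proof of Lemma 9.* Set $\eta=a^{-c_1/(4p+4)}$ and $\Delta_j=0$. Call a sample, with its tree, *regular* if the following three conditions hold.

(a) Observation 1 defines no cut at depth less than $k_0$, and its block $A$ has $w_j(A)\le a^{-c_1}$.

(b) For every $i\ne1$, we have $\prod_{r=1}^p|X_1^{(r)}-X_i^{(r)}|\ge\eta/a$.

(c) Whenever a node $v$ holding observation 1 is cut in direction $r$, the threshold is at distance at least $\eta w_r(v)$ from both $X_1^{(r)}$ and $X_1^{(r)}+\Delta_r$.

*Step 1: irregular samples have small probability.* For (a), use exchangeability and the choice of $c_1$. For (b), use (C.3) and a union bound. For (c), it suffices to treat $X_1^{(r)}+\Delta_r$, since $\Delta=0$ is allowed. Let $s=\eta^{-1/3}$.

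First consider nodes with $|v|\ge s/a$. The points of $v$ that violate the condition form a box of volume at most $2\eta|v|$. On $\mathcal E$, this box holds at most $Ca|v|(\eta+s^{-1}\log a)$ observations. The volumes of all split nodes sum to at most $D$. By exchangeability, these nodes contribute probability at most $CD(\eta+s^{-1}\log a)+a^{-2}$.

Next suppose that (b) holds and that (c) fails at a node with $|v|<s/a$. This node holds two observations, so its volume and each of its widths are at least $\eta/a$. Round its widths up to dyadic numbers $\tau_r$, which leaves at most $C\log^pa$ possible vectors $\tau$. The box $R$ centered at $X_1$ with half-sides $\tau_r$ contains $v$ and has volume at most $4^ps/a$. Hence $R$ holds two distinct observations $i,i'$, with $i\ne1$, such that
$$\big|(X_i^{(r)}+X_{i'}^{(r)})/2-X_1^{(r)}-\Delta_r\big|<\eta\tau_r.$$
Fix $\tau$ and $r$. Given $X_1$ and $X_{i'}$, this confines $X_i$ to a set of volume at most $2\eta|R|$. The expected number of such pairs, including those with $i'=1$, is at most $C\eta s^2$. These nodes thus contribute probability at most $C\eta^{1/3}\log^pa$.

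*Step 2: a short move preserves the splits.* Let $w_r$ be the widths of the leaf of observation 1 in $T$. Call a grid *adapted* if $\eta w_r/8<\ell_r\le\eta w_r/4$ for all $r\neq j$.

For a regular sample, the parent of this leaf has volume at least $\eta/a$ by (b). The leaf then has volume at least $\eta^2/a$ by (c). By (a), the adapted grid satisfies
$$|J|\ge8^{-d}\eta^{d+2}a^{c_1-1}\ge a^{c_1/2-1}.$$
There are at most $C\log^da$ grids with $|J|\ge a^{c_1/2-1}$. Fix one of them deterministically, and use it to draw $Z_1'$. Let $E$ be the event that the first sample is regular, that this grid is adapted, and that $z=Z_1+\Delta\in B$. It suffices to show that $\mathbb P(E)$ is small.

Suppose that $E$ holds and that the second sample is also regular. We show by induction along the path of observation 1 that all splits have the same direction and divide the indices in the same way.

Suppose this is true for the ancestors of $v$. Their thresholds in a direction $r\neq j$ move by at most $\ell_r/2$. So $v$ has width at least $w_r/2$ in direction $r$ in both trees. By (c), in each tree, a cut of $v$ in direction $r$ is at distance at least $\eta w_r/2>\ell_r$ from observation 1. It therefore does not separate $X_1$ from $X_1'$, and neither does a cut in direction $j$. Lemma 7 completes the induction. Nodes off the path have unchanged data, so their thresholds do not move.

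By (a) for both samples, all thresholds that move belong to the subtree of the block of observation 1. Each is a midpoint of order statistics, so it moves to the same side as the corresponding coordinate of $Z_1$. By (c), none crosses $z$. The fiber of $z$ thus consists of the same nodes in both trees.

*Step 3: a move to the appropriate side keeps $z$ in $B'$.* On $E$, select a level, a direction $r$ and a side that witness $z\in B$, as a function of the first sample and its tree. Call the move *favorable* if $Z_1'^{(r)}\le Z_1^{(r)}$ when the witnessing cut lies above $z$, and if $Z_1'^{(r)}\ge Z_1^{(r)}$ when it lies below.

If the move is favorable and the second sample is regular, the witnessing cut gets no farther from $z$, while the cuts outside the block stay fixed. Hence $z\in B'$.

Let $V_r=\mathbb P(Z_1'^{(r)}\le Z_1^{(r)}\mid X_1,Y_1)$. Given $(J(Z_1),U_1,Y_1)$, the points $Z_1$ and $Z_1'$ are i.i.d. with a density. So each $V_r$ is uniform on $[0,1]$. Given the first sample and the randomization, the move is favorable with probability at least $\min_r\min(V_r,1-V_r)$. This minimum is below $\epsilon$ with probability at most $2d\epsilon$. Therefore, for every $\epsilon>0$,
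$$\epsilon\big(\mathbb P(E)-2d\epsilon\big)\le\mathbb P(\text{the second sample is irregular})+\mathbb P(Z_1+\Delta\in B').$$
By Step 1 and Lemma 8, the right side is at most $Ca^{-c}$. Taking $\epsilon=a^{-c/2}$ shows that $\mathbb P(E)$ is small. ∎
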